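\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\E{{\bf E}\,}
\def\P{{\bf P}}
\def\bR{{\mathbb R}}
\def\bC{{\mathbb C}}
\def\CT{{\cal T}}
\def\CF{{\cal F}}
\def\CK{{\cal K}}
\def\CG{{\cal G}}
\def\CN{{\cal N}}
\def\CM{{\cal M}}
\def\CV{{\cal V}}
\def\g{\gamma}
\def\d{\delta}
\def\vep{\varepsilon}
\def\Im{{\rm Im}\,}

\begin{document}
\title{Extended Phase of the Ihara Operator on the Limiting Tree of Long-Range Percolation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the operator $aD-A$, $a\ge0$, on the Poisson Galton--Watson tree of mean degree $d>1$. Up to a factor, it is the local limit of the random matrices given by the determinant formula for the Ihara zeta function of long-range percolation graphs. The family contains the adjacency operator and the Laplacian.

We prove that its absolutely continuous spectrum fills a deterministic set of energies that is open jointly in $d$, $a$ and the energy, and that this set carries no singular continuous spectrum. The set may be empty for given $d$ and $a$. For $0\le a\le1$ we show that, at almost every energy above $a-1/a$, extended states are absent if and only if the cavity equation has a stable real solution. As an application, the adjacency operator has absolutely continuous spectrum for every $d\ge2.6$, so its quantum percolation threshold is smaller than $e$.
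\end{abstract}

\section{Introduction: Ihara zeta function and extended states}

Let $\Gamma$ be a finite graph with $N$ vertices, $m$ edges, adjacency matrix $A$ and degree matrix $D$. Its Ihara zeta function is an Euler product over the primitive non-backtracking cycles. By the theorem of Ihara and Bass \cite{I,Ba},
$$
Z_\Gamma(u)^{-1}=(1-u^2)^{m-N}\det\big(I-uA+u^2(D-I)\big).
\eqno(1.1)
$$
Khorunzhiy \cite{Kh} considered (1.1) for the long-range percolation graphs. There, the sites $x,y\in\{-n,\dots,n\}$ are joined independently with probability $R^{-1}\phi((x-y)/R)$, where $\phi$ is an even profile with integral $\phi_1$. He introduced the matrices
$$
H_N^{(R)}(v)=u^2D-uA,\qquad u=v/\sqrt{\phi_1},\quad v\in\bR.
\eqno(1.2)
$$
He proved that their mean eigenvalue distribution tends to a measure $\sigma^{(v,\phi_1)}$ when $N,R\to\infty$, $R=o(N)$. As $\phi_1\to\infty$, this measure tends to a shifted semi-circle law. At finite $\phi_1$ it is described in \cite{Kh} through its moments, and the finer spectral properties of (1.2) are left open.

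In this regime the graphs converge locally to the Galton--Watson tree $\CT$ with Poisson offspring of mean $d=\phi_1$. The sum over tree-type walks of \cite{Kh} is a sum over closed walks on $\CT$. A tree is bipartite, so the sign of $u$ plays no role, and $\sigma^{(v,\phi_1)}$ is the mean spectral measure at the root of $aH$, where
$$
H=aD-A,\qquad a=|u|.
\eqno(1.3)
$$
We call $H$ the Ihara operator. The values $a=0$ and $a=1$ give the adjacency operator (with a minus sign) and the Laplacian.

The semi-circle law belongs to an operator with extended states, that is, with absolutely continuous (a.c.) spectrum. We ask what remains of these states at a finite degree. The disorder of $H$ is discrete and is not small. Moreover, the finite branches of $\CT$ produce resonances at a dense set of energies.

Stability of the a.c. spectrum on trees is known near a regular tree \cite{Kl,ASW,FHS,Ke,Bo}. Arras and Bordenave \cite{AB} proved that the adjacency operator of $\CT$ has a.c. spectrum when $d$ is large enough. Their set of good energies has a dense complement, so it contains no interval. They point out two candidates for the smallest admissible degree: $d=e$, suggested by the behaviour at zero energy \cite{CS}, and $d\approx1.42$, predicted in \cite{Ha}.

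Bordiga, Cipolloni and Salvi \cite{BCS} showed that the {\it averaged} spectral measure of the adjacency operator has an a.c. part for all $d>1$. This does not imply the existence of extended states. Indeed, Becker and Oltman \cite{BO} proved that percolation on a regular tree has no a.c. spectrum in an interval above the classical threshold.

For the Anderson model on a regular tree, Abou-Chacra, Anderson and Thouless \cite{AAT} proposed to identify the localized phase with the stability of a real solution of the self-consistency equation. For potentials with a regular density, Aizenman and Warzel \cite{AW} proved a sufficient condition for extended states which complements the known localization condition, except in the case of equality. At large degree, a mobility edge was obtained in \cite{AgL}.

In this paper we describe the extended phase of (1.3) with no assumption that $d$ is large or close to $1$. We show that this phase is open and free of singular continuous spectrum. For $a\le1$ we give a necessary and sufficient condition for it, which covers the case of equality.

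\section{Green functions and the extended phase}

Let $d>1$ and $a\ge0$. We denote by $o$ the root of $\CT$, by $x^-$ the parent of $x$, by $n_x$ the number of its children and by $\CT_x$ the tree of its descendants. The extinction probability $q$ satisfies $dq<1$, and for $s\in[0,1)$
$$
s\le e^{-d(1-s)}\iff s\le q,\qquad\quad s\ge e^{-d(1-s)}\iff s\ge q.
\eqno(2.1)
$$

The operator $H$ is almost surely essentially self-adjoint on finitely supported functions. This is proved for $A$ in \cite[Prop.~7]{BLS}, by an exhaustion argument that real diagonal terms do not affect. Let $\varrho_x$ be the spectral measure of $H$ at $\d_x$, and let $G(z)=\langle\d_o,(H-z)^{-1}\d_o\rangle$ for $z\in\bC^+=\{\Im z>0\}$.

Let $H_x$ be the operator on $\CT_x$ with the off-diagonal part $-A$ and the diagonal entries $a(n_y+1)$. The functions $\g_x(z)=\langle\d_x,(H_x-z)^{-1}\d_x\rangle$ satisfy
$$
\g_x={1\over a-z+X_x},\qquad X_x=\sum_{y:\,y^-=x}(a-\g_y),\qquad G={1\over X_o-z}.
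\eqno(2.2)
$$
By strong resolvent convergence, the law of $\g_o(z)$ is continuous in $(d,a,z)$ for $z\in\bC^+$.

Put $E_*=a-1/a$, with $E_*=-\infty$ for $a=0$. For $a>0$,
$$
a\langle f,(H_o-E_*)f\rangle=|f(o)|^2+\sum_{x\ne o}|f(x)-af(x^-)|^2,
\eqno(2.3)
$$
so $H_o\ge E_*$. Let $\CF(a)$ be the countable set of eigenvalues of the matrices $a\,{\rm diag}(m_x)-A_F$, where $F$ is a finite tree and the $m_x$ are non-negative integers.

We call an energy $E$ {\it regular} if $E\notin\CF(a)\cup\{E_*\}$ and, almost surely, the limit $\g_o(E+i0)$ exists, is finite and is not zero. Lebesgue-almost every $E$ is regular. A regular $E$ is {\it extended} if $\P(\Im\g_o(E+i0)>0)>0$.

\vskip 0.2cm
{\bf Theorem 2.1.} {\it There is a relatively open subset $\Omega$ of $(1,\infty)\times[0,\infty)\times\bR$ such that, for all $d>1$ and $a\ge0$, a regular energy is extended if and only if it belongs to $\Omega_{d,a}=\{E:(d,a,E)\in\Omega\}$. Almost surely on the event that $\CT$ is infinite:

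(i) the a.c. part of every $\varrho_x$ is equivalent to the Lebesgue measure on $\Omega_{d,a}$;

(ii) $H$ has no singular continuous spectrum in $\Omega_{d,a}$, and its eigenvalues in $\Omega_{d,a}$ belong to $\CF(a)$.}
\vskip 0.2cm

Thus the a.c. spectrum is the closure of a union of intervals, and the resonances of finite branches open no gaps in it. A compact interval in $\Omega_{d,a}$ stays in the extended phase under small changes of $d$ and $a$, however strong the disorder is. In particular, there is no a.c. spectrum at the threshold
$$
d_c(a)=\inf\{d>1:\ \Omega_{d,a}\ne\emptyset\}
$$
when $1<d_c(a)<\infty$.

We now state the criterion. A probability measure $\nu$ on $\bC^+\cup\bR$ is a {\it solution} of the cavity equation at the real energy $E$ if
$$
{1\over a-E+X}\ \hbox{ is a.s. finite and has the law }\nu,\qquad X=\sum_{i=1}^{n}(a-\g_i).
\eqno(2.4)
$$
Here $n$ is Poisson of mean $d$, the $\g_i$ have the law $\nu$, and all are independent. The solution is {\it real} if $\nu(\bR)=1$. Put
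$$
M(V)=\begin{pmatrix}V&-1\\1&0\end{pmatrix},\qquad T_n=M(V_1)\cdots M(V_n).
$$
A real solution is {\it stable} if, for independent copies $V_l$ of $2a-E+X$,
$$
d^n\,\E\|T_n\|^{-1}\le1\qquad\hbox{for all }n\ge1.
\eqno(2.5)
$$

\vskip 0.2cm
{\bf Theorem 2.2.} {\it Let $d>1$ and $a\ge0$. For $E\notin\CF(a)$, equation (2.4) has at most one non-real solution. If $a\le1$ and $E>E_*$ is regular, the following are equivalent:

(a) $E$ is extended;

(b) equation (2.4) has a non-real solution;

(c) equation (2.4) has no stable real solution.

\noindent When they fail, the law of $\g_o(E+i0)$ is a stable real solution.}
\vskip 0.2cm

Condition (2.5) is a finite-volume form of the conditions of \cite{AAT,AW}. It can be tested at small degrees.

\vskip 0.2cm
{\bf Theorem 2.3.} {\it (i) If $d\ge2.6$, then $\Omega_{d,0}\ne\emptyset$. Hence $d_c(0)<2.6<e$.

(ii) If $d>1$ and $1/d<a<1$, then $\Omega_{d,a}$ accumulates at $E_*$.}
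\vskip 0.2cm

Several ideas in the proofs come from earlier work. The hyperbolic distance was brought to this subject in \cite{FHS}, and inequality (2.9) below is a form of the convexity used in \cite{AB}. The resonance mechanism of Lemma 2.7 is that of \cite{AW}; we replace their second moment estimate by a regeneration in the manner of \cite{Nu}. The regularity of the disorder, which is assumed in \cite{AW}, is deduced here from a theorem of Li \cite{Li}. The tool that removes the need for a small parameter is the notion of a gate, introduced next.

\subsection{Paths and gates}

A solution $\nu$ can be realized on $\CT$. Give the vertices of generation $n$ independent values of law $\nu$, apply (2.2) with $z=E$, and use the Kolmogorov extension theorem. The decorated subtrees of the children of a vertex are then independent copies of the decorated tree. This remains true if we place two solutions on $\CT$, independently given $\CT$.

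For $E\notin\CF(a)$, all solutions take the same real value at $x$ when $\CT_x$ is finite. Since
$$
\Im\g_x=|\g_x|^2\sum_{y^-=x}\Im\g_y,
$$
the number $\nu(\bR)$ is a fixed point of $s\mapsto e^{-d(1-s)}$. So for a non-real solution, $\Im\g_x>0$ exactly when $\CT_x$ is infinite. At a regular energy the values $\g_x(E+i0)$ form a solution.

Consider a path $o=x_0,x_1,\dots,x_n=x$. The {\it side forest} at $x_l$ consists of the subtrees of the children $y\ne x_{l+1}$ of $x_l$. We use the many-to-one formula for the Poisson tree: the mean of a sum over the paths of length $n$ equals $d^n$ times the mean for a single path. For this single path, the side forests and $\CT_x$ are independent, and each side forest is distributed as the forest of the children of $o$. It is finite with probability $q$.

Put $V_l=2a-z+\sum_y(a-\g_y)$, where $y$ runs over the roots of the side forest at $x_l$. Put also $f(o)=1$ and
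$$
f(x)=\g_{x_1}\cdots\g_{x_n},\qquad\Phi_x=\big(f(x^-),f(x)\big)^{\sf T},\qquad J_x=|f(x^-)|^2\,\Im\g_x.
$$
Both for $z\in\bC^+$ and for a solution at $z=E$, we have $\Im V_l\le0$, and (2.2) gives
$$
\Phi_{x_l}=M(V_l)\Phi_{x_{l+1}},\qquad J_{x_l}-J_{x_{l+1}}=|f(x_l)|^2\,|\Im V_l|.
\eqno(2.6)
$$
For $z=E$ the current is conserved: $J_x=\sum_{y^-=x}J_y$. We define $J_o$ by this relation.

Fix $k$ such that
$$
d^k(k+1)q^{k-1}<1/4.
\eqno(2.7)
$$
A {\it block} consists of $k$ consecutive sites of a path, say $x_1,\dots,x_k$; it starts at $x_1$ and ends at $x_{k+1}$. We call it a {\it $K$-gate} if $|V_l|\le K$ for all its sites and if, for some $i<j$,
$$
|\Im V_i|\ge1/K,\quad|\Im V_j|\ge1/K,\quad|B_{11}|\ge1/K,
$$
where $B=M(V_{i+1})\cdots M(V_{j-1})$.

\vskip 0.2cm
{\bf Lemma 2.1.} {\it There are $C<\infty$ and $\theta<1$, depending only on $k$ and $K$, such that at a $K$-gate
$$
|\Phi_{x_{k+1}}|^2\le CJ_{x_1},\qquad J_{x_{k+1}}\le\theta J_{x_1},\qquad1+|\g_{x_1}|^2\le C\,\Im\g_{x_1}.
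$$
In particular, $\g_{x_1}$ lies in a fixed compact subset of $\bC^+$.}

\vskip 0.2cm
{\it Proof.} By (2.6), $|f(x_i)|^2+|f(x_j)|^2\le K(J_{x_1}-J_{x_{k+1}})$. The relation $f(x_i)=B_{11}f(x_{j-1})+B_{12}f(x_j)$ then bounds $\Phi_{x_j}$. The matrices $M(V_l)$ and their inverses are bounded, so
$$
|\Phi_{x_l}|^2\le C(J_{x_1}-J_{x_{k+1}}),\qquad1\le l\le k+1.
$$
Since $0\le J_x\le|\Phi_x|^2$, the three bounds follow. $\Box$

\vskip 0.2cm
We divide every path from the root into the blocks $x_1,\dots,x_k$, then $x_{k+1},\dots,x_{2k}$, and so on. Let $\CG_K$ be properties of the decorated side forests of a block that become weaker as $K$ grows. We call them {\it admissible} if, almost surely, a block with at least two infinite side forests has the property $\CG_K$ for all large $K$. A conjunction of admissible properties is admissible.

\vskip 0.2cm
{\bf Lemma 2.2.} {\it For a non-real solution at $E\notin\CF(a)$, the property of being a $K$-gate is admissible. For any admissible property there are $K$ and $\beta>0$ such that, with probability tending to one as $m\to\infty$, every path of length $mk+1$ contains at least $\beta m$ blocks with the property $\CG_K$. In particular, almost surely every infinite ray contains such a block.}

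\vskip 0.2cm
{\it Proof.} Let $i<j$ be the first two sites with infinite side forests. Then $\Im V_i$ and $\Im V_j$ are not zero. If $j=i+1$, then $B_{11}=1$. Otherwise the sites between $i$ and $j$, with their side forests, form a finite tree. By the Schur formula, $B_{11}$ is the determinant of $H-E$ restricted to this tree, divided by those of the side trees. It is not zero because $E\notin\CF(a)$. This proves the first claim.

A block has at most one infinite side forest with probability at most $(k+1)q^{k-1}$. By (2.7), for large $K$ it fails to have the property $\CG_K$ with a probability $b<d^{-k}$. For $0<t<1$, the mean number of paths with fewer than $\beta m$ good blocks is at most $d^{mk+1}(b+t)^mt^{-\beta m}$. This tends to zero if we take first $t$ and then $\beta$ small. $\Box$

\subsection{Uniqueness and continuity of the non-real solution}

{\bf Lemma 2.3.} {\it For $E\notin\CF(a)$ there is at most one non-real solution.}

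\vskip 0.2cm
{\it Proof.} Place two non-real solutions $\g,\g'$ on $\CT$. In this proof all sums run over vertices with infinite subtrees. For such a vertex put
$$
\d(x)={|\g_x-\g'_x|^2\over\Im\g_x\,\Im\g'_x}.
$$
It follows from (2.2) that
$$
\g_x-\g'_x=\g_x\g'_x\sum_{y^-=x}(\g_y-\g'_y).
\eqno(2.8)
$$
By the Cauchy--Schwarz inequality,
$$
\d(x)={|\sum_y(\g_y-\g'_y)|^2\over\sum_y\Im\g_y\ \sum_y\Im\g'_y}\le\sum_{y^-=x}{J_y\over J_x}\,\d(y).
\eqno(2.9)
$$
Equality holds only if $(\g_y-\g'_y)/\Im\g'_y$ is the same for all $y$.

Iterating (2.9) gives a maximum principle: if every infinite ray contains a vertex with $\d\le c$, then $\d(o)\le c$. Indeed, by K\"onig's lemma the first such vertices form a finite set, which carries the whole current.

By Lemma 2.2, every infinite ray contains a block that is a $K$-gate for both solutions. By Lemma 2.1, $\d$ is bounded by a constant at the start of this block. So the essential supremum $\d_*$ of $\d(o)$ is finite. Assume that $\d_*>0$.

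Suppose first that $\d(o)=\d_*$ almost surely on survival. Then (2.9) is an equality. The values of $(\g_y-\g'_y)/\Im\g'_y$ at two surviving children of $o$ are therefore equal. They are also independent, so this ratio is a constant $c\ne0$. Now (2.8) gives $c=c\,\g_o/\overline{\g'_o}$. This is impossible, because $\g_o$ and $\g'_o$ both lie in $\bC^+$.

Hence the event ``$\CT$ is finite or $\d(o)=\d_*$'' has a probability $s<1$. By (2.9), if it holds at $o$ then it holds at all children of $o$. Thus $s\le e^{-d(1-s)}$, and $s\le q$ by (2.1). In other words, $\d(o)<\d_*$ almost surely on survival.

Define $\d$ for an infinite side forest by the middle term of (2.9). It has the same law as $\d(o)$. So the following property is admissible: the block is a $K$-gate for $\g$, and all its infinite side forests have $\d\le\d_*-1/K$. Consider such a block on an infinite ray. At each of its sites apply (2.9) with two terms, the side forest and the next vertex of the ray. By Lemma 2.1 we get
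$$
\d(x_1)\le\d_*-{J_{x_1}-J_{x_{k+1}}\over KJ_{x_1}}\le\d_*-{1-\theta\over K}.
$$
By Lemma 2.2 and the maximum principle, $\d(o)\le\d_*-(1-\theta)/K$ almost surely. This contradicts the definition of $\d_*$. Hence $\d_*=0$ and $\g=\g'$. $\Box$

\vskip 0.2cm
{\bf Lemma 2.4.} {\it Let $E_0$ be extended for the parameters $(d_0,a_0)$, and let $\nu_0$ be the law of $\g_o(E_0+i0)$. Then the law of $\g_o(z)$ converges weakly to $\nu_0$ as $(d,a,z)\to(d_0,a_0,E_0)$ with $z\in\bC^+$.}

\vskip 0.2cm
{\it Proof.} We regard the laws as measures on the Riemann sphere, and write $q$ for the extinction probability at $d_0$. Let $\nu$ be any limit point. We first show that, for some $\vep>0$,
$$
r:=\nu(\bC^+)>1-q-\vep\quad\hbox{implies}\quad\nu(\{\infty\})=0.
\eqno(2.10)
$$
Take a joint limit of the values at $o$ and at its children. The children form a Poisson sample of intensity $d_0\nu$. If none of them is infinite, the value at $o$ is given by (2.2), with $1/0=\infty$. If exactly one is infinite, the value at $o$ is $0$.

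Let $\CV$ be the smallest set that contains $0$ and is closed under the operations
$$
(\g_1,\dots,\g_n)\mapsto\Big(a_0-E_0+\sum_{i=1}^n(a_0-\g_i)\Big)^{-1},\qquad n\ge0.
$$
Each denominator here is a ratio of determinants of finite trees, and is not zero because $E_0\notin\CF(a_0)$. Thus $\CV\subset\bR$. We have $\nu(\CV)\ge e^{-d_0(1-\nu(\CV))}$, so $\nu(\CV)\ge q$.

Call a value bad if it lies in $(\bR\cup\{\infty\})\setminus\CV$, and let $b$ be the $\nu$-measure of the bad values. Then $b\le1-q-r<\vep$. If the value at $o$ is bad, then either two children are infinite, or some child is bad and no child lies in $\bC^+$. Therefore
$$
b\le\tfrac12d_0^2b^2+d_0e^{-d_0r}b\le\big(\tfrac12d_0^2\vep+d_0qe^{d_0\vep}\big)b.
$$
For small $\vep$ the last factor is less than $1$, so $b=0$. This proves (2.10).

We may assume that $\vep<1-q$. A limit point with $r>1-q-\vep$ is then a non-real solution, and equals $\nu_0$ by Lemma 2.3. The condition $r>1-q-\vep$ is open and holds for $\nu_0$. Hence $\nu_0$ is the only limit point in some closed ball around $\nu_0$, for a metric of weak convergence.

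Suppose that along a sequence $(d_n,a_n,z_n)$ the laws stay at a distance at least $\rho>0$ from $\nu_0$. We may take $\rho$ smaller than the radius of the ball. By continuity in $\bC^+$, the laws at $(d_n,a_n,E_0+i\eta_n)$ converge to $\nu_0$ if $\eta_n\to0$ slowly enough. The segment from $E_0+i\eta_n$ to $z_n$ then contains a point where the distance is exactly $\rho$. These points yield a limit point at distance $\rho$ from $\nu_0$, which is a contradiction. $\Box$

\subsection{Proof of Theorem 2.1}

Let $E_0$ be extended for $(d_0,a_0)$, and choose $k$ by (2.7) at $d_0$. We construct a neighbourhood $U$ of $(d_0,a_0,E_0)$, shrinking it a finite number of times. Below, $(d,a,z)\in U$ with $z\in\bC^+$. The number $\vep\in(0,1-q)$ is small and depends only on $d_0$ and $k$.

\subsubsection{Exploration of the tree}

By Lemma 2.4 there is a compact set $\CK\subset\bC^+$ such that, on $U$,
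$$
\P\big(\CT\hbox{ is infinite},\ \g_o(z)\notin\CK\big)\le\vep.
\eqno(2.11)
$$
Here we use also that $\g_o(z)$ has a real limit on each finite tree. By (2.11), every regular energy in $U$ is extended.

Call a vertex $x$ {\it white} if $\CT_x$ is infinite and $\g_x\in\CK$. Call it {\it dark} if $\CT_x$ is infinite and $\g_x\notin\CK$. A forest is {\it plain} if none of its roots is dark. The size of a plain forest is the number of its white roots plus the number of vertices of its finite trees.

As a reference law for plain forests, we take the law of the forest of the children of $o$, with every infinite tree counted as white. Choose $L$ such that, under this law, the size exceeds $L$ with probability at most $\vep$.

There is a compact set $\CK'\subset\bC^+$ that contains $\g_x$ in each of the following cases:

($\alpha$) the children of $x$ form a plain forest of size at most $L$ that has a white root;

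($\beta$) $x$ starts a block whose side forests are plain and of size at most $L$, and at least two of them have a white root.

\noindent Indeed, for small $U$ the values of $\g$ on the trees of size at most $L$ are close to their values at $(a_0,E_0)$. This settles ($\alpha$). In the case ($\beta$), the relevant entry $B_{11}$ is close to its non-zero value at $(a_0,E_0)$. So the block is a $K$-gate for a fixed $K$, and Lemma 2.1 applies.

A dark vertex is {\it grey} if $\g_x\in\CK'$, and {\it black} otherwise. Starting from $o$, we reveal the children of the root, of the black vertices and of the vertices with finite subtrees. We stop at the white and grey vertices.

Under the reference law, $k$ side forests violate ($\beta$) with probability at most $b=(k+1)q^{k-1}+k\vep$. Under the true law this probability is at most $b+kd\vep$. By (2.7) we may assume that $d^k(b+kd\vep)\le1/2$. A block that starts at a black vertex violates ($\beta$). So the mean number of paths of $mk+1$ black vertices, starting from a child of $o$, is at most $d\,2^{-m}$. Hence the exploration is almost surely finite.

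\subsubsection{Total weight of the patterns}

The exploration produces a {\it pattern} $\Lambda$: a finite ordered tree, some leaves of which are labelled white or grey. Its probability is at most the weight
$$
w(\Lambda)=(1-q)^{\#\rm white}\ \vep^{\#\rm grey}\prod_{x\ \rm unlabelled}e^{-d}{d^{n_x}\over n_x!},
$$
which does not depend on $z$. Fix $d$ and $a$. We claim that the patterns that can occur for some $z$ have a finite total weight.

Let $S_h$ be the total weight of the patterns that can occur below a dark vertex and whose chains of dark vertices have at most $h$ edges. Then $S_0\le2\vep$. Start at the top of such a pattern and follow the dark vertices for at most $k$ steps, as long as there is exactly one dark child. Each step contributes the factor $d$ times the reference law of a plain side forest. If the chain stops earlier, its last vertex is one of the following:

-- a grey leaf, of weight $\vep$;

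-- a black vertex without dark children, of total weight at most $\vep$ by ($\alpha$);

-- a black vertex with at least two dark children, of total weight at most $e^{dS_{h-1}}-1-dS_{h-1}$.

\noindent If the chain makes $k$ steps, its side forests violate ($\beta$), and the total weight is at most $d^kbS_{h-1}$. With $C_k=1+d+\dots+d^{k-1}$ we obtain, as long as $dS_{h-1}\le1$,
$$
S_h\le C_k\big(2\vep+d^2S_{h-1}^2\big)+\tfrac12S_{h-1}.
$$
For small $\vep$, induction gives $S_h\le8C_k\vep$ for all $h$. The patterns at the root therefore have a total weight at most $\exp(8dC_k\vep)$, as claimed.

\subsubsection{Domination of the spectral measure}

Given $\Lambda$, the value $G(z)$ is a holomorphic function, with values in $\bC^+$, of the values $\g_y\in\bC^+$ at the labelled leaves. Let $G^\Lambda(z)$ be obtained by replacing all these values by $i$. The true values lie in $\CK\cup\CK'$. So the Schwarz--Pick lemma for a product of half-planes gives $\Im G\le C\,\Im G^\Lambda$, with $C$ independent of $\Lambda$ and $z$. Hence
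$$
\E\,\Im G(z)\le C\sum_\Lambda w(\Lambda)\,\Im G^\Lambda(z).
\eqno(2.12)
$$

We have $G^\Lambda(z)=\langle\d_o,(H^\Lambda-iN^\Lambda-z)^{-1}\d_o\rangle$. Here $H^\Lambda$ is the restriction of $H$ to the unlabelled vertices, and the diagonal matrix $N^\Lambda\ge0$ counts the labelled children. This is a rational function, and it is the Stieltjes transform of a probability measure $\varrho^\Lambda$. The singular part of $\varrho^\Lambda$ sits at the real poles. An eigenvector of $H^\Lambda-iN^\Lambda$ with a real eigenvalue is annihilated by $N^\Lambda$, so these poles belong to $\CF(a)$.

By (2.12) and the Stieltjes inversion formula, $\E\varrho_o\le C\sum_\Lambda w(\Lambda)\varrho^\Lambda$ on the set of real energies of $U$. The measure on the right is finite and has no singular part outside $\CF(a)$. Hence, on this set, the same is true of $\varrho_o$ almost surely.

Let $\Omega$ be the union of the real parts of the neighbourhoods $U$ over all extended $(d_0,a_0,E_0)$. It is open, and a regular energy lies in $\Omega_{d,a}$ if and only if it is extended. Each $\Omega_{d,a}$ is covered by countably many of these neighbourhoods, which proves (ii) for $\varrho_o$.

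The density of the a.c. part of $\varrho_o$ is $\pi^{-1}\Im G(E+i0)$. For almost every $E$ it is positive exactly when $E$ is extended and $\CT$ is infinite. Fubini's theorem gives (i) for $\varrho_o$. Finally, the Poisson tree is unimodular, so a property that holds almost surely at the root holds almost surely at every vertex \cite[Lemma~2.3]{AL}. Theorem 2.1 is proved. $\Box$

\subsection{Smoothness of real solutions}

In the rest of Section 2 we assume that $0\le a\le1$, $E>E_*$ and $E\notin\CF(a)$. We need the following case of a theorem of Li \cite[Theorem~1.5]{Li}.

\vskip 0.1cm
{\it Let $\rho$ be the stationary measure on the projective line of a compactly supported probability measure on $SL_2(\bR)$ whose support generates a Zariski dense subgroup. Let $r$ be a smooth function with compact support in an affine chart. Then the Fourier transform of $r\rho$ in this chart is $O(|\xi|^{-\epsilon})$ for some $\epsilon>0$.}
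\vskip 0.2cm

{\bf Lemma 2.5.} {\it Given a real solution, let $\mu$ be the law of $a-\g$.

(i) The law of $X$, conditioned on the forest being infinite, is absolutely continuous.

(ii) Every $t\in\bR$ has a neighbourhood on which some convolution power of $\mu$ dominates a positive multiple of the Lebesgue measure.}

\vskip 0.2cm
{\it Proof.} Write $F(t)=a-(a-E+t)^{-1}$, and let ${\rm CP}(\lambda)$ be the compound Poisson law of intensity $\lambda$. Equation (2.4) reads $\mu=F_*{\rm CP}(d\mu)$. The measure $\mu$ has an atom of mass at least $e^{-d}$ at $t_0=F(0)$, and $t_0\ne0$ because $E\ne E_*$.

Choose $0<p<e^{-d}$ with $de^{-dp}>1$. Let ${\cal P}$ be the set of measures $0\le\rho\le\mu$ of mass $p$. It is convex and weakly compact. For $\rho\in{\cal P}$,
$$
{\rm CP}(d\mu)\ge de^{-dp}\,\rho*{\rm CP}(d(\mu-\rho)).
$$
Take a continuous function $0\le\chi\le1$ with compact support, equal to $1$ on a large interval that contains $0$ and $t_0$. Since $\mu-\rho\le\mu$, the interval can be chosen so that $\chi\cdot{\rm CP}(d(\mu-\rho))$ has mass at least $e^{dp}/d$ for every $\rho\in{\cal P}$. Normalize this measure to a probability measure $\tau_\rho$. Then $\rho*\tau_\rho\le{\rm CP}(d\mu)$.

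So $\rho\mapsto F_*(\rho*\tau_\rho)$ maps ${\cal P}$ into itself. The map is weakly continuous, since ${\rm CP}(d\mu)$ does not charge the pole of $F$. By the Schauder--Tychonoff theorem it has a fixed point $\rho$.

In the coordinate $\g=a-t$, the measure $\rho/p$ is stationary for the maps $\g\mapsto1/(V-\g)$, where $V-2a+E$ has the law $\tau_\rho$. These maps are the projective actions of $M(V)$. The measure $\tau_\rho$ has atoms at $0$ and $t_0$. For $V\ne V'$, the matrices $M(V)M(V')^{-1}$ and $M(V')^{-1}M(V)$ are non-trivial unipotent matrices, upper and lower triangular respectively. So the generated group is Zariski dense.

Take a smooth cut-off $0\le r\le1$ with $r\rho\ne0$. By Li's theorem, a high convolution power of $r\rho\le\mu$ has an integrable Fourier transform, and hence a continuous density.

Thus the singular part of the law of $X$ has a mass $s<1$. The singular part of $\mu$ has the same mass. A sum with an a.c. independent summand is a.c., so $s\le e^{-d(1-s)}$, and $s\le q$. The finite forests have probability $q$ and give countably many values of $X$. This proves (i).

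Let $O$ be the set of points $t$ with the property (ii). It is open and not empty, and it satisfies $O+O\subset O$ and $O+{\rm supp}\,\mu\subset O$. The first inclusion shows that $O$ contains a half-line. By the second, $O=\bR$ as soon as ${\rm supp}\,\mu$ contains points of both signs.

If $t\in{\rm supp}\,\mu$ and $j\ge0$ is an integer, then $F(jt)\in{\rm supp}\,\mu$ whenever it is finite. For $a=0$, the point $F(jt_0)$ has the sign opposite to that of $t_0$ when $j$ is large. For $a>0$, letting $j\to\infty$ shows that $a\in{\rm supp}\,\mu$. Moreover, $F<0$ on the interval $(E-a,E-E_*)$. This interval has length $1/a\ge a$, its right end is positive, and its left end is not of the form $ja$ with $j\ge0$, since $E\notin\CF(a)$. So it contains a point $ja$ with $j\ge0$, and $F(ja)$ is a negative point of ${\rm supp}\,\mu$. $\Box$

\subsection{Proof of Theorem 2.2}

The uniqueness statement is Lemma 2.3, and (a) clearly implies (b). The next two lemmas give the remaining assertions.

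\vskip 0.2cm
{\bf Lemma 2.6.} {\it A non-real solution and a stable real solution cannot exist at the same energy.}

\vskip 0.2cm
{\it Proof.} Place a non-real solution $\g$ and a stable real solution $\g'$ on $\CT$. Primes refer to the second one. Put
$$
W_x=f(x^-)f'(x^-)(\g_x-\g'_x).
$$
By (2.8), $W_x=\sum_{y^-=x}W_y$. Define $W_o$ by the same relation. Then
$$
\Im W_o=J_o,\qquad|W_x|\le|\Phi_x|\,|\Phi'_x|.
$$

By Lemma 2.5(i), there are increasing Borel sets $I_K$ on which the law of $V'$ has a density at most $K$, such that $V'\in I_K$ for large $K$ almost surely when the side forest is infinite. Call a block good if the following conditions hold:

-- it is a $K$-gate for $\g$, and all $|V'_l|\le K$;

-- for some $i<j$, we have $V'_i,V'_j\in I_K$ and $|B'_{11}|\ge1/K$.

\noindent This property is admissible, by the argument of Lemma 2.2. We fix $K$ and $\beta$ as in that lemma.

Let $x$ be the end of the $n$-th block of a path, and let $0<s<1$. We claim that, for a single path,
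$$
\E\Big[\big(|\Phi'_x|/|\Phi'_{x_1}|\big)^s;\ \hbox{the $n$-th block is good}\Big]\le C_s\,d^{-s(n-1)k}.
\eqno(2.13)
$$
Let $T$ be the product of the matrices $M(V'_l)$ over the first $n-1$ blocks. There is a unit vector $e$ such that $|Tw|\ge\|T\|\,|\langle e,w\rangle|$ for all $w\in\bR^2$. Fix the pair $i<j$ in the $n$-th block, and condition on everything except the side forests at these two sites. The direction of $\Phi'_x$ is that of $(1,\g'_x)$, so it is fixed. The other matrices of the block and their inverses are bounded. Therefore
$$
|\Phi'_{x_1}|\ge c\,\|T\|\,|\Phi'_x|\,|P(V'_i,V'_j)|,\qquad P(V,\tilde V)=\langle e',M(V)B'M(\tilde V)w\rangle,
$$
with fixed unit vectors $e'$ and $w$.

The polynomial $P$ is affine in each variable. The span of the vectors $M(\tilde V)w$, $\tilde V\in\bR$, contains $(1,0)^{\sf T}$, and so does the span of the vectors $M(V)^{\sf T}e'$. So $P\equiv0$ would imply $B'_{11}=0$. By compactness, the largest coefficient of $P$ is bounded below. Applying the inequality
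$$
\int_{-K}^K|\alpha V+\alpha'|^{-s}\,dV\le C_s\max(|\alpha|,|\alpha'|)^{-s}
$$
in each variable, we see that the integral of $|P|^{-s}$ over $[-K,K]^2$ is bounded. Finally, $\E\|T\|^{-s}\le(\E\|T\|^{-1})^s\le d^{-s(n-1)k}$ by (2.5). Summing over the pairs $i<j$ proves (2.13).

Let $\Sigma_m$ be the sum of $(|\Phi'_x|/|\Phi'_{x_1}|)^s$ over all ends $x$ of good blocks in the first $mk+1$ generations. By (2.13) and the many-to-one formula,
$$
\E\Sigma_m\le C_s\,m\,d^{(1-s)mk}.
$$
Stop each path at the end of its $\lceil\beta m\rceil$-th good block. With probability tending to one, every path of length $mk+1$ is stopped. Then $W_o$ is the sum of $W_x$ over the stopping vertices. At these vertices $|\Phi_x|^2\le C\theta^{\beta m}J_o$ by Lemma 2.1. Hence
$$
J_o\le|W_o|\le C\,J_o^{1/2}\,\max_{y^-=o}|\Phi'_y|\ \theta^{\beta m/2}\,\Sigma_m^{1/s}.
$$
The numbers $\theta$ and $\beta$ do not depend on $s$. For $s$ close to $1$, the right-hand side therefore tends to zero in probability. So $J_o=0$ almost surely, which contradicts the assumption that $\g$ is non-real. $\Box$

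\vskip 0.2cm
{\bf Lemma 2.7.} {\it If $E$ is regular and not extended, then the real solution $\g_x=\g_x(E+i0)$ is stable.}

\vskip 0.2cm
{\it Proof.} The sequence $u_n=d^n\E\|T_n\|^{-1}$ is supermultiplicative. Suppose that (2.5) fails. Then $u_n$ is unbounded. Let $Q$ be the law of $\CT$ conditioned on $\g_o\in[1,2]$. This event has positive probability by Lemma 2.5(ii).

{\it Step 1: regeneration.} On the event $n_o\ge1$, separate the subtree of the first child from the others. The law $\P$ of the tree becomes $\P\otimes\CM$, where
$$
\CM=\sum_{j\ge1}e^{-d}{d^j\over j!}\,\P^{\otimes(j-1)}.
$$
By Lemma 2.5(ii), the image of $\CM$ under $\sum_y(a-\g_y)$ dominates a positive multiple of the Lebesgue measure on $[0,3]$. Let $\CM_t$ be the conditional law given that this sum equals $t$.

Define a law ${\cal R}$ on trees as follows. Sample the first subtree from $Q$, with the value $\g_1$ at its root. Independently, sample $t$ uniformly from $[0,1]$. Then sample the other subtrees from $\CM_{t-a+\g_1}$. Under ${\cal R}$, the value $X_o=t$ is independent of the first subtree. By construction, $\P=c_0{\cal R}+(1-c_0){\cal R}'$ for some $c_0\in(0,1)$ and some law ${\cal R}'$.

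Fix $n$. At each vertex $x$ of generation $n$, toss an independent coin that shows heads with probability $c_0$. Sample $\CT_x$ from ${\cal R}$ if it shows heads, and from ${\cal R}'$ otherwise. Let ${\cal A}$ be the $\sigma$-algebra generated by the first $n$ generations, the coins, and the values $X_x$ in generation $n$. It determines all $\g_y$ up to generation $n$.

Let $\CN$ be the set of vertices $x$ of generation $n$ with heads and with $|f(x)|>2$. This set is ${\cal A}$-measurable. Given ${\cal A}$, the subtrees of the first children of the vertices of $\CN$ are independent and have the law $Q$. This remains true after conditioning on $\g_o\in[1,2]$.

{\it Step 2: the mean number of resonances.} The matrix $g=M(V_1)M(V_2)M(V_3)$ has the entries
$$
g_{22}=-V_2,\qquad g_{12}=1-V_1V_2,\qquad g_{21}=V_2V_3-1.
$$
So $(V_1,V_2,V_3)\mapsto g$ is a diffeomorphism from $\{V_2\ne0\}$ onto the dense open subset $\{g_{22}\ne0\}$ of $SL_2(\bR)$. Every element of $SL_2(\bR)$ is a product of two elements of this subset. By Lemma 2.5(ii), the law of $T_6$ therefore dominates a positive multiple of the Haar measure on each compact set. Consequently, for any compact set $\CK\subset\bR^2\setminus\{0\}$,
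$$
\P(T_6w\in S)\ge c_\CK\,{\rm Leb}(S)\qquad\hbox{for }w\in\CK\hbox{ and Borel }S\subset\CK.
\eqno(2.14)
$$

By the many-to-one formula and (2.6),
$$
\E\big[|\CN|;\ \g_o\in[1,2]\big]\ge c_0\,d^n\,\P(T_nw\in S_0).
$$
Here $w=(a-E+t,1)^{\sf T}$, with $t$ independent and uniform on $[0,1]$, and
$$
S_0=\{(y_1,y_2):\ |y_2|<1/2,\ 1<y_2/y_1<2\}.
$$
Indeed, the product of the matrices at $x_0,\dots,x_{n-1}$ maps $(1/\g_x,1)^{\sf T}$ to $f(x)^{-1}(1/\g_o,1)^{\sf T}$.

Write $T_n=gTg'$, where $g$ and $g'$ have six factors each, and condition on $T$. By (2.14), with probability at least $c/\|T\|$ the vector $g'w$ has a length in $[1,2]$ and makes an angle at most $1/\|T\|$ with the direction most contracted by $T$. In that case $|Tg'w|\le4$. By (2.14) again, with probability at least $c$ the matrix $g$ maps the unit vector $Tg'w/|Tg'w|$ into $S_0/4$. Since $\lambda S_0\subset S_0$ for $0<\lambda\le1$, we then have $T_nw\in S_0$. Hence the mean of $|\CN|$ under $Q$ is at least $c'u_{n-12}$. We fix $n$ such that this mean exceeds $1$.

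{\it Step 3: growth of the imaginary part.} For $z=E+i\eta$ put $Y_x=\Im(z-X_x(z))$. By (2.2),
$$
Y_x=\eta+\sum_{y^-=x}|\g_y(z)|^2\,Y_y.
$$
So $Y_o\ge|f(y;z)|^2Y_y$ for every vertex $y$. If $y$ is the first child of a vertex of $\CN$, then $|f(y;E+i0)|>2$. Hence $|f(y;z)|^2\ge2$ for all such $y$, outside an event of $Q$-probability $\vep(\eta)$ that tends to zero with $\eta$. By Step 1, the function $p(t)=Q(Y_o\ge t)$ satisfies
$$
p(2t)\ge\Psi(p(t))-\vep(\eta),\qquad\Psi(p)={\bf E}_Q\big[1-(1-p)^{|\CN|}\big].
$$
The function $\Psi$ is increasing, with $\Psi(0)=0$ and $\Psi'(0)>1$. Choose $p_*\in(0,1)$ and then $\eta>0$ such that $\Psi(p_*)-\vep(\eta)\ge p_*$. Since $p(\eta)=1$, we get $p(2^j\eta)\ge p_*$ for all $j$. This is impossible, because $Y_o$ is finite. The lemma and Theorem 2.2 are proved. $\Box$

\section{Extended states and the Ihara zeta function at small degrees}

We now prove Theorem 2.3 and return to the matrices (1.2).

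\subsection{The adjacency operator}

Let $a=0$, and suppose that $\Omega_{d,0}=\emptyset$. By Theorem 2.2, the boundary values satisfy (2.5) for almost every $E$. We transfer this bound to the point $z=i$.

Consider a path of $n\ge2$ sites with independent side forests, and the operator $-A$ on this tree. Let $\Delta(z)=T_n(z)_{11}$. The Green function between the two ends of the path is $1/\Delta$. If $g_1$ and $g_n$ are the diagonal Green functions at the ends, then
$$
T_n=\Delta\begin{pmatrix}1&-g_n\\g_1&\Delta^{-2}-g_1g_n\end{pmatrix}.
\eqno(3.1)
$$
Each of $g_1$, $g_n$, $1/\Delta$ is the Stieltjes transform of a measure of total variation at most $1$. By Kolmogorov's weak type inequality, its boundary value exceeds $t$ in modulus on a set of Lebesgue measure at most $C/t$. So for $d\omega=dE/(\pi(1+E^2))$, relation (3.1) gives
$$
\int\log\|T_n(E+i0)\|\,d\omega\le\int\log|\Delta(E+i0)|\,d\omega+C=\log|\Delta(i)|+C,
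$$
with an absolute constant $C$. The equality is the Poisson formula. It holds because $1/\Delta$ is a product of $n$ Herglotz functions, so that $\log\Delta$ has a bounded imaginary part. By Jensen's inequality and (2.5),
$$
\E|\Delta(i)|^{-1}\le e^C\int\E\|T_n(E+i0)\|^{-1}\,d\omega\le e^Cd^{-n}.
\eqno(3.2)
$$

The spectral measures of a tree are symmetric. Hence $\g_x(i)=i\alpha_x$, where $0<\alpha_x\le1$ and
$$
{1\over\alpha_o}=w:=1+\sum_{y^-=o}\alpha_y.
\eqno(3.3)
$$
Therefore $V_l=-iw_l$ with independent copies $w_l$ of $w$, and $|\Delta(i)|$ is the upper left entry of the product of the matrices $\left(\begin{smallmatrix}w_l&1\\1&0\end{smallmatrix}\right)$. The norm of such a matrix is $1/h(w_l)$, where
$$
h(w)=\big(\sqrt{w^2+4}-w\big)/2.
$$
So (3.2) gives $(d\,\E h(w))^n\le e^C$ for all $n$. In the Appendix we show that
$$
d\,\E h(w)>1\qquad\hbox{for all }d\ge2.6.
\eqno(3.4)
$$
This contradiction proves that $\Omega_{d,0}\ne\emptyset$ for $d\ge2.6$. Since $\Omega$ is open, $d_c(0)<2.6$. Theorem 2.3(i) is proved. $\Box$

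\subsection{The critical strip}

Let $1/d<a<1$, and suppose that $\Omega_{d,a}$ misses an interval $(E_*,E_*+\vep_0)$. By (2.3), $\g_x(E_*-\vep)\le a$ for $\vep>0$. So as $\vep\to0$, both $\g_x(E_*-\vep)$ and $\g_x(E_*+i\vep)$ tend to a limit $\g_x^*\in(0,a]$. These limits form a real solution at $E_*$, with $X\ge0$.

Apply the Poisson formula at the point $E_*+i\vep$ to the function $i/(\g_o(z)-\g_o^*+i)$. Its modulus is at most $1$, and its value at this point tends to $1$. The interval $(E_*,E_*+\vep)$ has harmonic measure $1/4$. It follows that there are regular energies $E_j\downarrow E_*$ such that $\g_o(E_j+i0)\to\g_o^*$ in probability. By Theorem 2.2 these boundary values satisfy (2.5). The function $\|T_n\|^{-1}$ is bounded and continuous, so $\g^*$ satisfies (2.5) as well.

For the solution $\g^*$ we have $V_l\ge a+1/a$. Let $\Delta_n=(T_n)_{11}$. By induction, $0<\Delta_{n-1}\le a\Delta_n$ and $\|T_n\|\le2\Delta_n$. By (2.6),
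$$
1=\Delta_nf(x_n)-\Delta_{n-1}f(x_{n+1})\ge(1-a^2)\Delta_nf(x_n).
$$
Together with (2.5), this shows that the sums
$$
\Sigma_n=\sum_{x\ {\rm in\ generation}\ n+1}f(x^-)
$$
have bounded means.

At the energy $E_*$, relation (2.2) reads $a-\g_x^*=a\g_x^*X_x$. Iterating it, we get
$$
0\le X_o=a^n\sum_{x\ {\rm in\ generation}\ n+1}f(x^-)(a-\g_x^*)\le a^{n+1}\Sigma_n.
$$
Since $a<1$, it follows that $X_o=0$ almost surely, and so $\g^*\equiv a$. But then $\E\Sigma_n=d^{n+1}a^n$ is unbounded. This contradiction proves Theorem 2.3(ii). $\Box$

\subsection{Consequences for the Ihara matrices and open questions}

For real $u\ne0$, the operator $I-uA+u^2(D-I)$ of (1.1) on $\CT$ is unitarily equivalent to $a(H-E_*)$. The range of Theorem 2.3(ii) is the real part of the critical strip, $|u|=\phi_1^{-s}$ with $0<s<1$. It includes the value $|v|=1$ associated in \cite{Kh} with the graph theory Riemann Hypothesis. In this range, and for every $\phi_1>1$, the operator has whole intervals of extended states arbitrarily close to zero.

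For $\phi_1\ge2.6$, Theorem 2.3(i) and the openness of $\Omega$ give intervals of extended states also for all sufficiently small $v\ne0$. On the set $a\,\Omega_{\phi_1,a}$, the measure $\sigma^{(v,\phi_1)}$ is the sum of an atomic measure and of a measure with an almost everywhere positive density.

Several questions are not answered here. Outside $\Omega_{d,a}$ we prove only that there is no a.c. spectrum, and not that the spectrum is pure point. We do not know how many components $\Omega_{d,a}$ has, whether its existence is monotone in $d$, or whether $d_c(0)$ has the value predicted in \cite{Ha}. Our results concern the limiting operator, and we make no claim about individual eigenvectors of (1.2) at finite $N$.

\section{Appendix: Proof of the lower bound (3.4)}

Let $m=\E\alpha_o$. For $0\le\alpha\le1$ we have $1-e^{-t\alpha}\ge\alpha(1-e^{-t})$. So (3.3) gives
$$
m=\int_0^\infty e^{-t}\exp\big\{-d\,(1-\E e^{-t\alpha_o})\big\}\,dt\le{1-e^{-dm}\over dm}.
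\eqno(4.1)
$$
The right-hand side decreases in $dm$, and it is less than $0.538$ at $dm=2.6\cdot0.54$. Hence $m\le0.54$ for all $d\ge2.6$.

The function $h$ is convex and decreasing. Put $h_j=h(1+0.54j)$. Jensen's inequality, applied conditionally on $n_o$, gives
$$
d\,\E h(w)\ge d\,\E h_{n_o}=\E\big[n_oh_{n_o-1};\ n_o\ge1\big].
\eqno(4.2)
$$
Both $wh(w)=1-h(w)^2$ and $(j+1)/(1+0.54j)$ are increasing, so $(j+1)h_j$ increases in $j$. Therefore the right-hand side of (4.2) increases in $d$, and it is enough to consider $d=2.6$.

The numbers $h_0,\dots,h_8$ are at least
$$
0.618,\ \ 0.492,\ \ 0.402,\ \ 0.338,\ \ 0.289,\ \ 0.252,\ \ 0.224,\ \ 0.200,\ \ 0.181.
$$
Hence
$$
\sum_{j=0}^8{2.6^j\over j!}\,h_j>5.183>5.179>{e^{2.6}\over2.6}.
$$
Together with (4.2), this proves (3.4). $\Box$

\end{document}
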